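# Beam Search as Gibbs Reweighting: The Output Law of Block-Wise Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-wise beam search is used as a decoding-time substitute for KL-regularized training, on the premise that its output approximates a Gibbs reweighting of the base model. However, the distribution that it actually returns has not been identified. We determine this distribution for autoregressive models that need be neither Markov nor stationary. The main hypothesis is that a prefix has a bounded effect on the future reward. Beam search does approximate a Gibbs law, future correction included, but the temperature is dictated by the pruning rate. With $M$ survivors per step, its KL divergence from that law is

$$\frac{\pi^2V}{2\log^2M}+\frac{\log^2M}{2V}$$

up to lower-order and logarithmic terms, where $V$ is the variance of the scaled reward. We identify the bias behind the first term as an explicit sinusoidal reweighting of each block. Over all widths, the least divergence on $n$ blocks is $\Theta(\log n)$, and the total variation distance always tends to one. For sliding-window models, these results show that the score used in contrastive beam search leads to a different law from its intended target, and they give a score and block length that correct this.

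## 1 Introduction

Test-time self-distillation (Tan et al., 2026) compares the probabilities $p^+(a)$ and $p^-(a)$ that a model assigns to a response under two opposing contexts. Its goal is to sample from

$$p_{\rm target}(a)\propto p(a)\left(\frac{p^+(a)}{p^-(a)}\right)^{1/\alpha},\tag{1}$$

where $p$ is the base model. The next-token conditionals of (1) contain an intractable *future correction*. Tan et al. therefore run a beam search, and they bound the error caused by setting the correction to one. However, their bound involves neither the number of beams nor the pruning factor. It describes a locally normalized sampler, whereas the algorithm keeps only its highest-scoring candidates. This leaves a basic question open: *which distribution does beam search return?*

A counting argument suggests a candidate. Keeping one of every $W$ extensions can move the output away from $p$ by about $\log W$ nats per block. The best use of that budget is the Gibbs law $G$ whose divergence from $p$ grows at exactly this rate. It is not clear that a rule with no lookahead can reach $G$, and we will see an example in which it cannot.

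We prove that it does under general conditions, and we compute the error. Let $Q$ be the output law, $L$ the logarithm of the number of survivors, and $V$ the variance of the scaled reward under $G$. Then

$$\mathrm{KL}(Q\,\|\,G)\approx\frac{\pi^2V}{2L^2}+\frac{L^2}{2V}.\tag{2}$$

The first term arises because the running score of the winner is confined to a band of height about $L$, while under $G$ it diffuses freely. The second arises because the winner finishes about $L$ above a typical sample of $G$.

For i.i.d. blocks, beam search is a branching random walk with selection, and $\pi^2/2$ is the familiar Brunet–Derrida constant in its speed. That theory relies on a monotone coupling, which expresses that a higher particle always has a better future. This fails for language models, since a high-scoring prefix may have poor continuations. Our proof uses no such coupling, and it controls the law of the whole response.

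**Contributions.**

- We prove (2) with a non-asymptotic error bound and without Markov or stationarity assumptions (Theorem 1). In particular, beam search recovers the future correction without computing it.
- We construct an autoregressive law that accounts for the whole first term of (2) (Theorem 2). We also show that no width makes beam search accurate in total variation (Theorem 3).
- We verify the hypotheses for sliding-window models with long blocks (Proposition 1), determine what the contrastive score samples there, and show how to obtain (1) instead (Corollary 1).

## 2 Background

### 2.1 Gibbs Reweighting

Fix a prompt. A response $a=(a_1,\dots,a_n)$ consists of $n$ blocks, each from a finite set. We consider only prefixes of positive probability under $p$, and write $\mathcal F_t$ for the information in the first $t$ blocks. A prefix of length $t$ has a score $J_t$, with $J_0=0$. For an inverse temperature $\theta>0$, put $R_t=\theta J_t$ and

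$$G(a)=\frac{p(a)e^{R_n(a)}}{\zeta_0},\qquad \zeta_t=\mathbb E_p\big[e^{R_n-R_t}\mid\mathcal F_t\big].$$

Here $\zeta_t$ is the future correction. It enters the conditionals of $G$ through

$$G(a_{t+1}\mid a_{\le t})\propto p(a_{t+1}\mid a_{\le t})\,e^{R_{t+1}-R_t}\,\zeta_{t+1}.\tag{3}$$

Every law $Q$ satisfies

$$\mathbb E_QR_n-\mathrm{KL}(Q\|p)=\log\zeta_0-\mathrm{KL}(Q\|G).$$

Thus $\mathrm{KL}(Q\|G)$ is exactly what a decoder loses in the KL-regularized objective relative to a perfectly trained policy.

### 2.2 Block-Wise Beam Search

Fix integers $M\ge1$ and $W\ge2$, and set $L=\log M$. The beam $\mathcal B_0$ holds $M$ copies of the empty prefix. At each step, every member of $\mathcal B_t$ is extended by $W$ independent blocks drawn from $p$. The $M$ highest-scoring of these $N=MW$ candidates form $\mathcal B_{t+1}$, with ties broken in a fixed order. The output is the best member of $\mathcal B_n$, and $Q$ denotes its law.

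This is Algorithm 1 of Tan et al. (2026) with two simplifications: responses have a fixed length, and duplicates are retained. At a fixed length, mean and total scores give the same ranking. The algorithm does not depend on $\theta$.

## 3 The Output Law

We state the assumptions (Section 3.1), compute the distance from $Q$ to $G$ (Section 3.2), and describe the bias that remains (Section 3.3).

### 3.1 Assumptions

Define the mean and variance of the future reward by

$$m_t=\mathbb E_G[R_n-R_t\mid\mathcal F_t],\qquad u_t=\mathrm{Var}_G(R_n\mid\mathcal F_t),$$

and set

$$S_t=R_t-\mathbb E_GR_t,\quad X_t=\mathbb E_G[S_n\mid\mathcal F_t],\quad \sigma_t^2=\mathrm{Var}_G(X_{t+1}\mid\mathcal F_t),\quad V=\mathrm{Var}_G(R_n).$$

We assume that the following hold for some $B\ge1$, at all times and prefixes.

- **(A1) Bounded influence.** We have $|R_{t+1}-R_t|\le B$. Each of $\log\zeta_t$, $m_t$ and $u_t$ differs by at most $B$ between any two prefixes of length $t$.
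- **(A2) Calibration.** The laws of the first $t$ blocks satisfy $|\mathrm{KL}(G_{\le t}\|p_{\le t})-t\log W|\le B$.
- **(A3) No dead ends.** For $t<n$, we have $\sigma_t^2\ge1/B$ and $G(S_{t+1}-S_t\ge1/B\mid\mathcal F_t)\ge1/B$.

Assumption (A1) does not limit how far back the model looks. Its condition on $\zeta_t$ is the bounded value error used to analyze backtracking and particle filters (Rohatgi et al., 2025; Golowich et al., 2026).

Assumption (A2) ties the temperature to the pruning schedule. For the stationary models of Section 4, it is an equation that determines $\theta$. Alternatively, one can fix $\theta$ and end a block each time $G$ has accumulated another $\log W$ nats.

Assumption (A3) says that the next block always matters and can always score above average. Together the assumptions give $V\asymp n$. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $B$.

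### 3.2 Distance to the Gibbs Law

Write

$$\Phi=\frac{\pi^2V}{2L^2}+\frac{L^2}{2V},\qquad \mathcal E=\frac{n\log L}{L^3}+\frac{L^3}{n^2}+\log L .$$

**Theorem 1 (Output Law of Beam Search).** *Assume (A1)–(A3). There are $c,C>0$ such that, whenever $C\le L\le cn$,*

$$\big|\mathrm{KL}(Q\|G)-\Phi\big|\le C\mathcal E,\qquad \big|\mathbb E_QR_n-\mathbb E_GR_n-(L-\Phi)\big|\le C\mathcal E .$$

All proofs are in Appendix A. The error $\mathcal E$ is negligible compared with $\Phi$ when $1\ll L\ll\sqrt{n/\log n}$ and when $\sqrt{n\log n}\ll L\ll n$. Between these ranges, the divergence is $O(\log n)$.

By the chain rule,

$$\frac1n\sum_{t<n}\mathbb E_Q\,\mathrm{KL}\big(Q(\cdot\mid a_{\le t})\,\|\,G(\cdot\mid a_{\le t})\big)=O\!\left(\frac1{L^2}+\frac{L^2}{n^2}+\frac{\log n}{n}\right).$$

So for $1\ll L\ll n$, the next-block law of the output is on average that of (3), including the factor $\zeta_{t+1}$. The convergence is slow. On long responses, a small per-block error $\delta$ corresponds to a width $\exp(\Theta(\delta^{-1/2}))$.

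### 3.3 The Residual Bias

The first term of $\Phi$ comes from one specific distortion. Put

$$d=\log L,\qquad H=L+3d,\qquad \omega=\frac{\pi}{H+2d},\qquad \varepsilon=\frac{\pi^2}{2(H+3d)^2}.$$

Along a response, define a running *lead* by $y_0=0$ and

$$\tilde y_{t+1}=y_t+X_{t+1}-X_t+\varepsilon\sigma_t^2,\qquad y_{t+1}=\min\{H,\max\{0,\tilde y_{t+1}\}\}.$$

Let $G^\flat$ be the autoregressive law with conditionals

$$G^\flat(a_{t+1}\mid a_{\le t})\propto G(a_{t+1}\mid a_{\le t})\,\sin\big(\omega(\tilde y_{t+1}+d)\big).\tag{4}$$

**Theorem 2 (Form of the Pruning Bias).** *Assume (A1)–(A3). If $C\le L\le\sqrt V$, then*

$$\mathrm{KL}(Q\|G^\flat)\le C\left(\frac{n\log L}{L^3}+\log L\right).$$

On long responses, this is smaller than $\mathrm{KL}(Q\|G)$ by a factor of order at least $L/\log L$. Informally, $y_t$ tracks the margin of the eventual winner over the pruning threshold. Equation (4) says that the winner favors reward more than $G$ does when this margin is small, and less when it is large.

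Widening the beam weakens this bias but increases the second term of $\Phi$. No choice of width removes the error.

**Theorem 3 (No Width Gives an Accurate Sample).** *Assume (A1)–(A3). For every $M\ge1$,*

$$\|Q-G\|_{\rm TV}\ge1-Cn^{-1/24}.$$

*Moreover, for $n\ge C$, we have $c\log n\le\inf_M\mathrm{KL}(Q\|G)\le C\log n$.*

In contrast, under (A1), sequential Monte Carlo with $N$ particles has total variation error $O(n/\sqrt N)$ (Golowich et al., 2026, Theorem 1.1). Random resampling thus achieves at polynomial width an accuracy that top-$M$ pruning does not reach at any width.

## 4 Consequences for Contrastive Beam Search

### 4.1 Sliding-Window Models

In a *sliding-window model*, the next-token probabilities are positive and depend only on the prompt and a fixed number of recent tokens. Let the score be a sum of token scores $x(\text{window},\text{token})$.

Let $T_z$ be the transition matrix of the window, with each entry multiplied by $e^{zx}$. Write $e^{\lambda(z)}$ for its Perron eigenvalue. Then $\varsigma^2=\lambda''(0)$ is the asymptotic variance of the score per token, and

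$$I(\theta)=\theta\lambda'(\theta)-\lambda(\theta)=\tfrac12\varsigma^2\theta^2+O(\theta^3)$$

is the divergence of $G$ from $p$ per token.

**Proposition 1 (Sliding Windows Satisfy the Assumptions).** *Suppose $\varsigma^2>0$, and fix $W\ge2$. For sufficiently small $\theta>0$, let $K=\log W/I(\theta)$, and let block $t$ end at token $\lfloor tK\rfloor$. Then (A1)–(A3) hold with $B$ independent of $n$. Moreover, $V=(2+o(1))\,n\log W$ as $\theta\to0$, uniformly in $n$.*

Every sufficiently large block length $K$ therefore selects its own inverse temperature,

$$\theta_K=I^{-1}\!\left(\frac{\log W}{K}\right)\sim\sqrt{\frac{2\log W}{K\varsigma^2}} .$$

For long blocks, the first term of $\Phi$ is approximately $(\pi^2/L^2)\,\mathrm{KL}(G\|p)$. This fraction does not depend on the model or the score.

Now let $p,p^+,p^-$ be sliding-window models, and let $r$ be the per-token log-ratio of $p^+$ to $p^-$.

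**Corollary 1 (What the Contrastive Score Samples).** *In each part, suppose the score has $\varsigma^2>0$. Constants may depend on everything except $n$ and $M$.*

*(i) Take the score $x=\log p+r/\alpha$ of Tan et al. and a sufficiently large block length $K$. Then Theorems 1–3 hold with*

$$G(a)\propto p(a)^{1+\theta_K}\left(\frac{p^+(a)}{p^-(a)}\right)^{\theta_K/\alpha},$$

*and $\mathrm{KL}(Q\|p_{\rm target})\ge cn$ whenever $C\le L\le cn$.*

*(ii) Take the score $x=r$, a sufficiently large $\alpha$, and $K=\log W/I(1/\alpha)$. Then Theorems 1–3 hold with $G=p_{\rm target}$.*

The original score counts the base model twice, once in sampling and once in ranking. In addition, $\alpha$ sets only the relative weight of its two terms, while $K$ and $W$ set the overall strength. Part (ii) corrects both effects.

### 4.2 Effect of Dead Ends

Bounded influence is enough for particle filters. It is not enough for beam search.

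**Proposition 2 (A Two-State Trap).** *There is a two-state model satisfying (A1), (A2) and $\sigma_t^2\ge1/B$, with $B$ independent of $n$, for which $\mathrm{KL}(Q\|G)\ge cn$ for all large $n$ and all $M\ge8\log n$.*

In this model, leaving a repetitive loop requires one low-scoring step. The beam prunes every attempt to leave.

## 5 Related Work

**Inference-Time Alignment.** Yang et al. (2024) show that best-of-$N$, with $N$ exponential in the length, has sublinear divergence from the optimal KL-constrained policy for memoryless models. Balasundaram and Rameshwar (2026) treat Markov models. Beirami et al. (2024) bound the divergence of best-of-$N$ and its block-wise version from the base model. Our upper bound shares their starting point, which is to combine a divergence budget with a reward guarantee. For beam search itself, He et al. (2026) bound the probability that an optimal response is pruned, and Dalal et al. (2026) show that noisy scores can make wide beams harmful. Neither describes the output law.

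**Branching Random Walks with Selection.** For i.i.d. increments, Brunet and Derrida (1997) predicted the $\log^{-2}M$ correction to the speed, and Bérard and Gouéré (2010) proved it. Mallein (2017) treats growing populations. Maillard (2016) describes the fluctuations in the Brownian case, and Legrand and Maillard (2024) allow time-dependent variance. In these models, the law of an increment does not depend on the prefix. The reward formula in Theorem 1 extends the Brunet–Derrida correction to history-dependent increments. To our knowledge, the sharp statements about $Q$ have not appeared even in the i.i.d. case.

**Proof Techniques.** Lemma 1 is the second-moment capacity bound of Lyons (1992). Comparing selection with a deterministic barrier follows Bérard and Gouéré (2010). Counting nodes with exceptional subtrees follows them and Pemantle (2009), and we combine it with a level-crossing count in the spirit of Łochowski (2017). Sine weights in a strip are standard (Berestycki et al., 2013). The law (4) is a discrete relative of the taboo process of Knight (1969), which also appears in Maillard (2016).

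## 6 Conclusion and Future Work

Beam search approximates the Gibbs law that spends $\log W$ nats per block. Its error is the sum of a confinement term, whose form we identified, and an overshoot term.

Several limitations remain. We have not tracked constants, so Theorems 1 and 2 make no numerical prediction at widths as small as the $M=4$ used by Tan et al. We do not cover duplicate removal or variable response lengths. Whether full-attention models satisfy (A1) with a moderate constant is an empirical question. Finally, when no single $\theta$ satisfies (A2), we expect the selected temperature to vary along the response, but we have not proved this.

## A Proofs

### A.1 Preliminaries

We write $\Delta X=X_{t+1}-X_t$, and likewise for other processes. Ranking by score is the same as ranking by $S_t$. Since $X_t=S_t+m_t-\mathbb E_Gm_t$, we have $|X_t-S_t|\le B$. Hence $X$ is a $G$-martingale with bounded increments, $X_0=0$ and $X_n=S_n$.

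Define $\tau_t=V-u_t$ and $V_t=\mathbb E_G\tau_t$. The law of total variance and the assumptions give

$$\tau_0=0,\quad \tau_n=V,\quad \mathbb E_G[\Delta\tau\mid\mathcal F_t]=\sigma_t^2,\quad |\tau_t-V_t|\le B,\quad 1/B\le V_{t+1}-V_t\le C.\tag{5}$$

In particular, $\tau$ has bounded increments. Taylor expansion then shows that, for complex $|\eta|\le1$,

$$\mathbb E_G\big[e^{\eta\Delta X-\eta^2\Delta\tau/2}\mid\mathcal F_t\big]=1+O(|\eta|^3).\tag{6}$$

For a prefix $h$ of length $t$, we have $\log(G(h)/p(h))=R_t+\log\zeta_t-\log\zeta_0$. By (A2), its mean under $G$ is $t\log W+O(1)$. By (A1), it deviates from that mean by $X_t+O(1)$. So if $h'$, of length $t$, extends $h$, of length $s$, then

$$G(h'\mid h)=W^{t-s}p(h'\mid h)\,e^{X_t-X_s+O(1)}.\tag{7}$$

We realize the algorithm on $M$ independent *sample trees*. Each node is labeled by a prefix and has $W$ children, whose labels extend it by independent draws from $p$. Given the run up to step $t$, the subtrees below $\mathcal B_t$ are independent sample trees.

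A node labeled $h$ has on average $W^{t-s}p(h'\mid h)$ descendants labeled $h'$. In particular, by (7),

$$Q(a)\le MW^np(a)\le C\,G(a)\,e^{L-X_n(a)}.\tag{8}$$

We also use the Donsker–Varadhan inequality,

$$\mathbb E_QF\le\mathrm{KL}(Q\|G)+\log\mathbb E_Ge^F,\tag{9}$$

and the elementary bound

$$(q+\delta)_+^2\ge q^2+2q\delta+\delta_+^2\qquad(q\ge0).\tag{10}$$

The latter is an equality for $\delta\ge0$ and follows from convexity for $\delta<0$.

### A.2 A Reward Guarantee

**Lemma 1 (Paths in a Sample Tree).** *Let $\nu$ be a law on $k$-block continuations of $h$. Suppose $\nu(h')\le A\,W^jp(h'\mid h)$ for every extension $h'$ of $h$ by $j\le k$ blocks. Then, with probability at least $1/((k+1)A)$, the sample tree below $h$ contains a continuation in the support of $\nu$.*

*Proof.* Let $Z$ be the sum of $\nu(h')/(W^kp(h'\mid h))$ over the nodes at depth $k$, where $h'$ is the label of the node. Then $\mathbb EZ=1$.

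At most $W^{2k-j}$ ordered pairs of these nodes have their last common ancestor at depth $j$. Conditioning on the label of that ancestor shows that each such pair contributes

$$W^{-2k}\sum_{h'\text{ at depth }j}\frac{\nu(h')^2}{p(h'\mid h)}\le A\,W^{j-2k}$$

to $\mathbb EZ^2$. Thus $\mathbb EZ^2\le(k+1)A$, and Cauchy–Schwarz gives $\Pr(Z>0)\ge1/\mathbb EZ^2$. ∎

In the rest of this subsection, $H$ and $\omega$ are local parameters, distinct from those of Section 3.3.

**Lemma 2 (Steering through a Corridor).** *Let $C_0\ge1$, and let $k_0$ be sufficiently large in terms of $C_0$. Suppose $\sqrt{k_0}\le H\le\sqrt k$ and $0\le t_1-s'\le k$, and put*

$$w_t=\min\{H,\sqrt{t_1-t+k_0}\}.$$

*Let $(Y_t)_{s'\le t\le t_1}$ be a martingale under a law $P$, with $Y_{s'}=H-w_{s'}+1$, increments bounded by $C_0$, and conditional variances at least $1/C_0$. Let $\langle Y\rangle_t$ be the sum of these variances up to time $t$. Then there is a law $\nu_0$ under which, almost surely and for all $t$,*

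$$H-w_t-1<Y_t<H+1,\qquad \frac{d\nu_0}{dP}\Big|_{\mathcal F_t}\le k^Ce^{\kappa\langle Y\rangle_t},\qquad \kappa=\frac{\pi^2}{2H^2}+\frac C{H^3}.$$

*Here $C$ depends only on $C_0$.*

*Proof.* Suppose a nonnegative adapted process $Z$ starts at a positive value and satisfies $\mathbb E_P[Z_{t+1}\mid\mathcal F_t]\ge Z_t$ whenever $Z_t>0$. Reweight each transition of $P$ in proportion to $Z_{t+1}$. Under the resulting law, $Z$ stays positive. By telescoping, the density on $\mathcal F_t$ is at most $Z_t$ divided by its initial value. We use this construction twice.

*While $w_t=H$.* Skip this phase if $w_{s'}<H$. Put $\omega=\pi/H$ and

$$\psi(y)=\sin(\omega y)+C_0\omega\sin^2(\omega y).$$

We may assume $C_0\omega\le1/4$. Then $|\psi'''|\le2\omega^3$, and $\psi\le0$ on $[-C_0,0]\cup[H,H+C_0]$. On $(0,H)$,

$$\tfrac12\psi''=-\tfrac12\omega^2\sin(\omega y)+C_0\omega^3\big(1-2\sin^2(\omega y)\big)\ge C_0\omega^3-\big(\tfrac12\omega^2+2C_0\omega^3\big)\psi .$$

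The term $C_0\omega^3$ absorbs the third-order Taylor remainder. So for $Y_t\in(0,H)$,

$$\mathbb E_P[\psi(Y_{t+1})\mid\mathcal F_t]\ge\Big(1-\big(\tfrac12\omega^2+2C_0\omega^3\big)\Delta\langle Y\rangle\Big)\psi(Y_t)\ge e^{-\kappa\Delta\langle Y\rangle}\psi(Y_t).$$

Use $Z_t=\psi(Y_t)\mathbf 1\{0<Y_t<H\}e^{\kappa\langle Y\rangle_t}$ up to the last time at which $w_t=H$. Since $\psi(1)\ge2/H$ and $\psi\le2$, the density is at most $He^{\kappa\langle Y\rangle_t}$.

*While $w_t$ decreases.* Put

$$\rho_t=\frac{w_t}2+1,\qquad z_t=\frac{Y_t-H+w_t/2}{\rho_t},\qquad q_t=1-z_t^2 .$$

The required corridor is $\{q_t>0\}$. This phase starts with $Y_t\in[H-w_t,H]$, and hence with $q_t\ge1/H$. Since $0\le w_t-w_{t+1}\le1/w_t$, on $\{q_t>0\}$ we have

$$\Delta q=-2z_t\Delta Y/\rho_t+O(\rho_t^{-2}).$$

The conditional mean of $\Delta q$ is therefore at least $-C\rho_t^{-2}$.

Both $(\Delta Y)_+$ and $(-\Delta Y)_+$ have conditional mean at least $1/(2C_0^2)$. If $|z_t|\ge1/2$ and $k_0$ is large, it follows that $\mathbb E_P[(\Delta q)_+^2\mid\mathcal F_t]\ge c\rho_t^{-2}$. By (10),

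$$\mathbb E_P[(q_{t+1})_+^2\mid\mathcal F_t]\ge q_t^2+\frac{c\,\mathbf 1\{|z_t|\ge1/2\}-Cq_t}{\rho_t^2}\ge\Big(1-\frac{C'}{\rho_t^2}\Big)q_t^2 .$$

The last step uses $c-Cq\ge-C^2q^2/(4c)$ when $|z_t|\ge1/2$, and $q_t\ge3/4$ otherwise.

For large $k_0$, we may thus use $Z_t=(q_t)_+^2\exp(2C'\sum_{j<t}\rho_j^{-2})$, where the sum runs over this phase. The sum is at most $C\log k$. So this phase multiplies the density by at most $H^2k^C$. ∎

**Lemma 3 (Reward of the Beam).** *There are $c_1,C_1>0$ with the following property. Let $C_1\le\ell\le L$ and $0\le t_0<t_1\le n$. Suppose $k=t_1-t_0$ satisfies $\ell/c_1\le k\le3\ell^4$, and put $V'=V_{t_1}-V_{t_0}$. Condition on the run up to $t_0$, and let $b=\min_{\mathcal B_{t_0}}S_{t_0}$. With probability at least $1-ke^{-k}$,*

$$\max_{\mathcal B_{t_1}}S_{t_1}\ge b+\ell-\frac{\pi^2V'}{2\ell^2}-\frac{\ell^2}{2V'}-C\Big(\frac{k\log\ell}{\ell^3}+\frac{\ell^3}{k^2}+\log\ell\Big).\tag{11}$$

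*Proof.* Note that $V'\asymp k$ and $\log k\asymp\log\ell$. We first choose $k_0$ large, then a large constant $D$, and finally $c_1$ small and $C_1$ large. The constants $C$ in Steps 3 and 4 do not depend on $D$.

**Step 1: a reference curve.** Let $H=\min\{\ell-D\log\ell,\sqrt k\}$, and define $w_t$ as in Lemma 2. We choose a slope $\gamma$ in one of two ways.

- *Long case*, $H=\ell-D\log\ell$. Put $\gamma=-\pi^2/(2H^2)-D/H^3$. Then $H\ge\ell/2$ and $|\gamma|\le6/H^2$.
- *Short case*, $H<\ell-D\log\ell$. Put $x=\ell-\ell^2/(2V')-D(\ell^3/k^2+\log\ell)$ and $\gamma=(x-H)_+/V'$. Then $0\le\gamma\le B\ell/k\le Bc_1$.

In both cases, $|\gamma|$ is as small as we wish. Define

$$f_t=b+\gamma(V_t-V_{t_0})+H-w_t .$$

Then $f_{t_0}=b$ and $\Delta f\le1/(2B)$. In both cases, $f_{t_1}=b+\gamma V'+H-\sqrt{k_0}$ is at least the right side of (11).

*Claim.* For every $s\in[t_0,t_1)$ and every prefix $h$ of length $s$, there is a law $\nu$ on continuations to time $t_1$ such that, for all $t\in[s,t_1]$ and all extensions $h'$ of length $t$,

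$$S_t-S_s\ge f_t-f_s\quad\nu\text{-a.s.},\qquad \nu(h')\le e^{\ell}k^{-3}\,W^{t-s}p(h'\mid h).\tag{12}$$

**Step 2: the claim implies the lemma.** Call a time $s$ *fresh* if every member of $\mathcal B_s$ has $S_s\ge f_s$. The time $t_0$ is fresh.

At a fresh time $s<t_1$, apply Lemma 1 to each of the $M\ge e^\ell$ independent subtrees below the beam. With probability at least $ke^{-\ell}$, a given subtree contains a path with $S_t\ge f_t$ throughout $[s,t_1]$. So the conditional probability that none does is at most $e^{-k}$. By a union bound, with probability at least $1-ke^{-k}$, every fresh time $s<t_1$ has such a path.

On this event, consider the last fresh time $s\le t_1$. If $s=t_1$, we are done. Otherwise, at each later time some survivor lies below the curve, so every candidate on or above the curve is retained. By induction, the path from time $s$ is never pruned. This gives (11).

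**Step 3: construction of $\nu$.** For the first $j_0=\lceil2B(4B+2)\rceil$ steps, draw each block from $G$ conditioned on $\Delta S\ge1/B$. By (A3), the density with respect to $G$ is at most $B^{j_0}$. Each step increases $S-f$ by at least $1/(2B)$. By (7), the claim holds during these steps, and we stop if $t_1$ is reached.

Otherwise, fix the prefix at time $s'=s+j_0$, by which time $S-f$ has gained at least $4B+2$. From $s'$ on, define a law $P$ by multiplying each transition of $G$ by $1+\beta_t\Delta X$, where

$$\beta_t=\frac{\gamma\sigma_t^2}{\sigma_t^2-\gamma\,\mathbb E_G[\Delta X\Delta\tau\mid\mathcal F_t]}=\gamma+O(\gamma^2).$$

By (5), the process

$$Y_t=H-w_{s'}+1+(X_t-X_{s'})-\gamma(\tau_t-\tau_{s'})$$

is a $P$-martingale. It has bounded increments and conditional variances $\sigma_t^2+O(|\gamma|)$. Let $\nu_0$ be the law from Lemma 2. Under $\nu_0$,

$$(S_t-S_{s'})-(f_t-f_{s'})\ge Y_t-H+w_t-1-4B\ge-2-4B .$$

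Together with the initial gain, this proves the first part of (12). We take $\nu$ to be $\nu_0$ conditioned on an event of probability at least $1/2$, chosen in Step 4. This preserves the first part of (12) and at most doubles each prefix probability.

**Step 4: the density bound.** Define $e_t$ by

$$\log\frac{dP}{dG}\Big|_{\mathcal F_t}=\gamma(X_t-X_{s'})-\frac{\gamma^2}2(\tau_t-\tau_{s'})+e_t .$$

Its increments are

$$\Delta e=(\beta_t-\gamma)\Delta X+\tfrac12\gamma^2\big(\Delta\tau-(\Delta X)^2\big)+O(|\gamma|^3).$$

They are $O(\gamma^2)$, and their conditional means are $O(|\gamma|^3)$ under both $G$ and $P$.

Put $v=V_t-V_{s'}\in[0,V']$. Since $Y_t-Y_{s'}\le H$, we have $X_t-X_{s'}\le H+\gamma v+C$. Combining the densities with (7) gives, on the support of $\nu$,

$$\log\frac{\nu(h')}{W^{t-s}p(h'\mid h)}\le C\log k+\kappa\langle Y\rangle_t+e_t+(1+\gamma)H+\Big(\gamma+\frac{\gamma^2}2\Big)v.\tag{13}$$

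It remains to bound this by $\ell-3\log k$.

*Long case.* Here $e_t\le Ck/H^4\le C$. Under $P$, the process $\langle Y\rangle_t-(\tau_t-\tau_{s'})$ has bounded increments with conditional means $O(H^{-2})$. Let $j=t-s'$, and let $\Gamma$ be a large constant. By Azuma's inequality, the process exceeds $\Gamma j/H+H^2$ at time $t$ with $P$-probability at most

$$\exp(-c\Gamma^2j/H^2-c\Gamma H).$$

The density of $\nu_0$ at that time is at most $k^Ce^{Cj/H^2}$. So for large $\Gamma$, the $\nu_0$-probability of any such exceedance is at most $k^{C+1}e^{-H}\le1/2$. Condition on there being none. Since $j\le Bv$,

$$\kappa\langle Y\rangle_t\le\Big(\frac{\pi^2}{2H^2}+\frac C{H^3}\Big)v+C .$$

For large $D$, the total coefficient of $v$ in (13) is now negative. Hence (13) is at most $H+C\log k\le\ell-3\log k$.

*Short case.* Here $H^2=k$, so $\kappa\langle Y\rangle_t\le C$ and the density of $\nu_0$ is at most $k^C$. By Azuma's inequality, $e_t$ exceeds $C\gamma^3k+\Gamma\gamma^2\sqrt{k\log k}$ with $P$-probability at most $k^{-c\Gamma^2}$. For a large constant $\Gamma$, the $\nu_0$-probability of any such exceedance is at most $1/2$. Condition on there being none. Since $\gamma^2\sqrt{k\log k}\le\gamma^4k+\log k$, we get

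$$e_t\le C(\ell^3/k^2+\log k).$$

If $\gamma=0$, then $e_t=0$, and (13) is at most $H+C\log k\le\ell-3\log k$. If $\gamma>0$, then $x=H+\gamma V'\in(0,\ell]$, and

$$(1+\gamma)H+\Big(\gamma+\frac{\gamma^2}2\Big)v\le x+\frac{x^2}{2V'}\le\ell-D\Big(\frac{\ell^3}{k^2}+\log\ell\Big).$$

For large $D$, (13) is again at most $\ell-3\log k$. This proves the claim. ∎

### A.3 Proof of Theorems 1 and 2

**Step 1: the upper bound on the divergence.** We first show that

$$\mathbb E_QX_n\ge L-\Phi-C\mathcal E.\tag{14}$$

If $n\le3L^4$, apply Lemma 3 on $[0,n]$ with $\ell=L$ and $b=0$. Since increments are bounded, the failure event costs $O(1)$ in expectation.

If $n>3L^4$, split $[0,n]$ into intervals with lengths in $[L^4,3L^4]$. Suppose the best member of the beam has $S=y$ at the start of an interval. By induction, after $i$ steps at least $\min\{M,W^i\}$ members have $S\ge y-2Bi$. After $\lceil L/\log2\rceil$ steps, all members therefore have $S\ge y-CL$. Apply Lemma 3 to the rest of the interval. Summing over the at most $n/L^4$ intervals gives

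$$\mathbb E_QX_n\ge-\frac{\pi^2V}{2L^2}-\frac{Cn\log L}{L^3}.$$

This implies (14), because $L\le n/L^3$.

By (8) and (14),

$$\mathrm{KL}(Q\|G)\le L-\mathbb E_QX_n+C\le\Phi+C\mathcal E.\tag{15}$$

For Theorem 1, it remains to prove $\mathrm{KL}(Q\|G)\ge\Phi-C\mathcal E$. The first inequality in (15) then gives the upper bound on the reward.

**Step 2: the lower bound when $L\ge\sqrt V$.** Take $\eta=L/V\le1$. By (6) and $\tau_n=V$,

$$\log\mathbb E_Ge^{\eta X_n}\le\eta^2V/2+C\eta^3n.$$

Now (9) and (14) give

$$\mathrm{KL}(Q\|G)\ge\eta(L-\Phi-C\mathcal E)-\frac{\eta^2V}2-C\eta^3n\ge\frac{L^2}{2V}-C\mathcal E .$$

This suffices, since the other term of $\Phi$ is $O(1)$.

From now on, assume $L\le\sqrt V$, so that $\Phi=\pi^2V/(2L^2)+O(1)$. Take $d,H,\omega,\varepsilon$ as in Section 3.3. Write

$$\langle X\rangle_t=\sum_{j<t}\sigma_j^2,\qquad U_t=X_t+\varepsilon\langle X\rangle_t .$$

For large $L$, we have $|\Delta U|\le C\le d/2$.

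**Step 3: a supermartingale.** Let $\varphi(y)=\sin(\omega(y+d))$ and $\psi=\varphi-\Lambda\omega\varphi^2$, where $\Lambda$ is a constant and $L$ is large enough that $\Lambda\omega\le1/4$. On $[-d/2,H+d/2]$, we have $\psi\ge c\,\psi(0)>0$ and $|(\log\psi)'|\le C/d\le1$. On $[0,H]$, we have $\psi\ge\psi(0)$ and

$$\tfrac12\psi''=-\tfrac12\omega^2\varphi-\Lambda\omega^3(1-2\varphi^2)\le-\Lambda\omega^3-\big(\tfrac12\omega^2-2\Lambda\omega^3\big)\psi .$$

Since $\varepsilon=O(\omega^2)$, Taylor expansion gives

$$\mathbb E_G[\psi(y+\Delta U)\mid\mathcal F_t]\le\psi(y)+\tfrac12\sigma_t^2\psi''(y)+C\sigma_t^2\omega^3,$$

with $C$ independent of $\Lambda$. Choose $\Lambda=C$. For large $L$, we have $\varepsilon\le\frac12\omega^2-2\Lambda\omega^3$. Therefore

$$\mathbb E_G[\psi(y+\Delta U)\mid\mathcal F_t]\le e^{-\varepsilon\sigma_t^2}\psi(y)\qquad(0\le y\le H).\tag{16}$$

**Step 4: few nodes begin a long climb.** Call a node at depth $s$ *good* if it has a line of descendants along which $U_t-U_s$ stays positive for $t>s$ until it exceeds $H$.

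Let $T$ be the first time after $s$ at which $U_t-U_s\notin(0,H]$, capped at $n$. By (7) and a first-moment bound, a node labeled $h$ is good with probability at most

$$C\,\mathbb E_G\big[e^{-(X_T-X_s)};\,U_T-U_s>H\mid h\big]\le Ce^{-H}\,\mathbb E_G\big[e^{\varepsilon(\langle X\rangle_T-\langle X\rangle_s)}\mid h\big]\le Ce^{-H}.$$

The last step applies optional stopping to $\psi(U_t-U_s)e^{\varepsilon(\langle X\rangle_t-\langle X\rangle_s)}$, using (16) and $\psi\ge c\,\psi(0)$. Since $e^H=ML^3$, the expected number of good nodes in $\mathcal B_0,\dots,\mathcal B_{n-1}$ is at most $Cn/L^3$.

Along the output, let

$$A^+=\sum_t(\tilde y_t-H)_+,\qquad A^-=\sum_t(-\tilde y_t)_+$$

be the total amounts clipped from the lead. We claim that

$$\mathbb E_QA^+\le Cn/L^3.\tag{17}$$

The process $g_t=U_t-y_t$ rises only at times when $y_t=H$, and falls only at times when $y_t=0$. Its total rise is

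$$A^+=\int\#\{t:g_{t-1}\le x<g_t\}\,dx .$$

Fix a pair $(x,t)$ counted here, so that $U_t>x+H$. Let $[i,t-1]$ be the maximal run of times ending at $t-1$ on which $g\le x$. Either $i=0$ or $g$ fell at time $i$. In both cases $y_i=0$, and so $U_i\le x$.

Let $s$ be the last time in this run with $U_s\le x$. Then the output's ancestor at depth $s$ is good, and $x\in[U_s,U_{s+1})$. For fixed $x$, different values of $t$ give disjoint runs, and hence different values of $s$. Integrating over $x$ shows that $A^+$ is at most $C$ times the number of good ancestors of the output. These ancestors all belong to the beam, which proves (17).

**Step 5: comparison with a reweighted law.** Define $G^\psi$ as in (4), with $\psi(\tilde y_{t+1})$ in place of the sine. By (16) and the properties of $\psi$,

$$\log\frac{G^\psi(a)}{G(a)}\ge\sum_{t<n}\Big(\log\frac{\psi(\tilde y_{t+1})}{\psi(y_t)}+\varepsilon\sigma_t^2\Big)\ge\varepsilon\langle X\rangle_n-A^+-A^- .$$

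Here we used $\log\psi(\tilde y_{t+1})\ge\log\psi(y_{t+1})-|\tilde y_{t+1}-y_{t+1}|$, telescoped, and used $\psi(y_n)\ge\psi(0)$.

Next, $y_n=U_n+A^--A^+\le H$, so $A^-\le H-U_n+A^+$. Taking expectations under $Q$ gives

$$\mathrm{KL}(Q\|G)-\mathrm{KL}(Q\|G^\psi)\ge2\varepsilon\,\mathbb E_Q\langle X\rangle_n+\mathbb E_QX_n-H-2\,\mathbb E_QA^+.\tag{18}$$

By (5), $\tau_t-\langle X\rangle_t$ is a $G$-martingale with bounded increments. Hoeffding's lemma gives $\log\mathbb E_G\exp((V-\langle X\rangle_n)/L)\le Cn/L^2$. By (9) and (15),

$$\mathbb E_Q\langle X\rangle_n\ge V-L\,\mathrm{KL}(Q\|G)-Cn/L\ge V-C(n/L+L\log L).$$

It follows that $\varepsilon\,\mathbb E_Q\langle X\rangle_n\ge\Phi-C\mathcal E$. Substituting this, (14) and (17) into (18) yields

$$\mathrm{KL}(Q\|G)\ge\Phi-C\mathcal E+\mathrm{KL}(Q\|G^\psi).$$

This completes Theorem 1. With (15), it also gives $\mathrm{KL}(Q\|G^\psi)\le C\mathcal E$.

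**Step 6: replacing $\psi$ by the sine.** The ratio $\psi/\varphi=1-\Lambda\omega\varphi$ varies by $O(\omega^2)$ over the possible next blocks. So the next-block laws $\mu$ of $G^\psi$ and $\mu'$ of $G^\flat$ satisfy $|\mu/\mu'-1|\le C\omega^2$. Hence $\mathbb E_\mu[\mu/\mu']=1+\chi^2(\mu\|\mu')\le1+C\omega^4$.

For any next-block law $q$, the Donsker–Varadhan inequality gives $\mathbb E_q\log(\mu/\mu')\le\mathrm{KL}(q\|\mu)+C\omega^4$. By the chain rule,

$$\mathrm{KL}(Q\|G^\flat)\le2\,\mathrm{KL}(Q\|G^\psi)+Cn\omega^4\le C\mathcal E .$$

Since $L^3/n^2=O(1)$ in this range, Theorem 2 follows. ∎

### A.4 Proof of Theorem 3

We may assume that $n$ is large. In each range of widths, we find an event that separates $Q$ from $G$.

**Case $L\le n^{1/3}$.** Let $F$ be the event that $X_t-X_s<2n^{1/3}$ for all $s<t$. By (7), a first-moment bound over the descendants of beam members gives

$$Q(F^c)\le Cn^2Me^{-2n^{1/3}}\le Cn^2e^{-n^{1/3}}.$$

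The process $Z_t=X_t-\min_{s\le t}X_s$ satisfies $Z_{t+1}=(Z_t+\Delta X)_+$. By (10) and (A3), $\mathbb E_G[Z_{t+1}^2\mid\mathcal F_t]\ge Z_t^2+c$. Stop when $Z$ first reaches $2n^{1/3}$, or at time $n$. Optional stopping gives $cn\,G(F)\le Cn^{2/3}$, so $G(F)\le Cn^{-1/3}$.

**Case $n^{1/3}\le L\le n^{2/3}$.** By (8), $\mathbb E_Q(X_n-L)_+\le\mathbb E_Qe^{X_n-L}\le C$. Together with (14), this gives $\mathbb E_Q|X_n-L|\le Cn^{1/3}$. Hence

$$Q(|X_n-L|>n^{3/8})\le Cn^{-1/24}.$$

Apply (6) with $\eta=i\xi$ and telescope, using $\tau_t\le V=\tau_n$. For $|\xi|\le1$, this gives

$$|\mathbb E_Ge^{i\xi X_n}-e^{-\xi^2V/2}|\le Cn|\xi|^3.$$

Esseen's (1968) concentration inequality states that any real random variable $Z$ satisfies $\Pr(|Z-x|\le\rho)\le C\rho\int_{|\xi|\le1/\rho}|\mathbb Ee^{i\xi Z}|\,d\xi$. With $\rho=n^{3/8}$, we obtain $G(|X_n-L|\le n^{3/8})\le Cn^{-1/8}$.

**Case $L\ge n^{2/3}$.** Lemma 3 with $\ell=n^{2/3}$ gives $Q(X_n\ge n^{2/3}/2)\ge1-ne^{-n}$. By Chebyshev's inequality, the same event has $G$-probability at most $Cn^{-1/3}$.

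This proves the total variation bound. The Bretagnolle–Huber inequality, $1-\|Q-G\|_{\rm TV}\ge\frac12e^{-\mathrm{KL}(Q\|G)}$, gives $\mathrm{KL}(Q\|G)\ge\frac1{24}\log n-C$. Theorem 1 with $M=\lceil e^{\sqrt V}\rceil$ gives the matching upper bound. ∎

### A.5 Proofs for Section 4

**Proof of Proposition 1.** Until the last sentence, constants depend only on the model, the score and $W$.

The matrix $T_0$ is primitive and stochastic. For complex $z$ near zero, $T_z$ therefore has a simple analytic leading eigenvalue $e^{\lambda(z)}$, an analytic spectral projection $\Pi_z$, and a uniform spectral gap. Since $\Pi_z\mathbf 1=\mathbf 1+O(|z|)$,

$$T_z^j\mathbf 1=e^{j\lambda(z)}\big(\mathbf 1+O(|z|)\big)\quad\text{uniformly in }j\ge0.\tag{19}$$

The entries of the left side are the moment generating functions of the score of the next $j$ tokens. Take logarithms and apply Cauchy's estimates. For small $\theta$, with $j$ tokens remaining,

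$$\log\zeta_t=j\lambda(\theta)+O(1),\quad m_t=j\theta\lambda'(\theta)+O(\theta),\quad u_t=j\theta^2\lambda''(\theta)+O(\theta^2).\tag{20}$$

Since blocks have bounded length, this proves (A1). Using $\mathbb E_GR_t=m_0-\mathbb E_Gm_t$, we also get

$$\mathrm{KL}(G_{\le t}\|p_{\le t})=\mathbb E_G[R_t+\log\zeta_t]-\log\zeta_0=\lfloor tK\rfloor I(\theta)+O(1),$$

which proves (A2). Further,

$$\sigma_t^2=u_t-\mathbb E_G[u_{t+1}\mid\mathcal F_t]=K\theta^2\lambda''(\theta)+O(\theta^2).$$

This tends to $2\log W$ uniformly as $\theta\to0$. It gives the variance condition in (A3) and the formula for $V$.

For the rest of (A3), fix a small real $z>0$ with $\lambda(z)/z>\lambda'(0)$, which is possible since $\lambda''(0)>0$. By (19), every window admits a next block of score at least $K\lambda(z)/z-C$. By (20), the mean block score under $G$ is $K\lambda'(\theta)+O(1)$. For small $\theta$, this block therefore has $\Delta S\ge c\theta K$. For fixed $\theta$, (3), (A1) and the positivity of $p$ bound its conditional $G$-probability below, independently of $n$. ∎

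**Proof of Corollary 1.** Part (ii) and the formula for $G$ in part (i) follow from Proposition 1. It remains to prove the linear lower bound.

For a token score $f$, let $\mathcal P(f)$ be the logarithm of the Perron eigenvalue of the matrix with entries $pe^f$. We use two standard facts (Parry and Pollicott, 1990, Chapter 4). The scores of zero asymptotic variance form a linear space, consisting of constants plus telescoping terms. Also, $\mathcal P$ is strictly convex in every direction outside this space.

Since $x$ is outside this space, $\theta x-r/\alpha$ belongs to it for at most one value of $\theta$. So for all large $K$, $\mathcal P$ is strictly convex between $\theta_Kx$ and $r/\alpha$. By the Perron–Frobenius theorem,

$$\sum_a\sqrt{G(a)\,p_{\rm target}(a)}\le Ce^{-c'n}.$$

Jensen's inequality then gives

$$\mathrm{KL}(Q\|G)+\mathrm{KL}(Q\|p_{\rm target})\ge-2\log\sum_a\sqrt{G(a)\,p_{\rm target}(a)}\ge2c'n-C.$$

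By Theorem 1, $\mathrm{KL}(Q\|G)\le c'n$ when $C\le L\le cn$, for $C$ large and $c$ small. The bound follows. ∎

**Proof of Proposition 2.** Take $W=2$ and one-token blocks. The model starts in a *loop* state. There it stays with probability $3/4$ and score $0$. Otherwise it exits through one of two tokens, each of probability $1/8$, with scores $-1$ and $-2$. After exiting, scores are i.i.d. Bernoulli$(1/4)$.

Let $\lambda(\theta)=\log((3+e^\theta)/4)$. The function $\theta\lambda'-\lambda$ increases from $0$ to $\log4$, so we can choose $\theta$ at which it equals $\log2$.

From the loop with $j$ steps left, the Gibbs weight of exiting at step $i$ is a constant times $(3/4)^{i-1}e^{(j-i)\lambda}$. The weight of never exiting is $(3/4)^j$. Since $\lambda>0$, the time spent in the loop has exponential tails under $G$, uniformly in $j$.

Conditioning on this time shows that $\log\zeta_t$, $m_t$ and $u_t$ are within $O(1)$ of $j\lambda$, $j\theta\lambda'$ and $j\theta^2\lambda''$ in both states. As in the proof of Proposition 1, this gives (A1) and (A2). In each state, two tokens with $G$-probability bounded below have different scores and lead to the same state. Hence $\sigma_t^2\ge c$.

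If the whole beam is in the loop, the number of candidates that stay is Binomial$(2M,3/4)$. By Hoeffding's inequality, this number is at least $M$ with probability at least $1-e^{-M/4}$. These candidates outrank every exit.

So for $M\ge8\log n$, the output never leaves the loop with probability at least $1-1/n$. That response has $G$-probability at most $C(3/4)^n$. The data-processing inequality gives $\mathrm{KL}(Q\|G)\ge cn$ for large $n$. ∎
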